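# THE RENEWAL DECISION PROBLEM WITH LIMITED SUPPLY AND A RANDOM HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spares from a finite stock are installed one after another to keep a system running until a random time $T$, which is learned only when it arrives. Each spare has its own price and life distribution. The lives and $T$ are independent, the stock is certain to last, and there is no rebate. The spares are to be chosen adaptively so as to minimize the expected amount paid.

In Sections 1 to 3 we allow the user to quit for a fixed penalty. We show that any stock can then be replaced by boundedly many packs of spares, the bound depending only on $\epsilon$, at a loss of $\epsilon$ times the penalty. In Section 4 we deduce that, whatever the distributions, the original problem has a policy within a factor $1+\epsilon$ of optimal whose expected number of decisions is bounded in terms of $\epsilon$. When all distributions are finitely supported and listed explicitly, a randomized policy within this factor can be computed in time $f(\epsilon)$ times a fixed polynomial in the input length. The same holds, in expected time, for a finitely supported horizon and exponential lives with arbitrary supplies, at least one of them unlimited. In Section 5 we show that for listed distributions $f$ cannot be a polynomial unless NP = RP, even if $T$ is constant.

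## 0. Statement of Problem

A *stock* is a finite set $S$ of spares. Spare $i$ has a price $C_i>0$ and a life $X_i\ge0$, and the lives are independent. For $A\subseteq S$ write $C(A)$ and $X(A)$ for the corresponding sums. The horizon $T>0$ is independent of the lives, and $G(s)=P\{T>s\}$. At time 0, and at each failure before $T$, an unused spare must be chosen and paid for. The choice may depend on the lives observed so far. Let OPT be the least expected total payment.

We assume that $X(S)\ge T$ with probability one. For bounded $T$ this can be arranged by adding a spare that is sure to outlast $T$, its price representing a shortage charge.

Derman, Lieberman and Ross [2] solved the problem for exponential lives, unlimited supplies and a constant or truncated exponential horizon. With limited supply and no rebate they treated two categories, one of which contains a single spare. Later work has relaxed these assumptions separately.

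- Derman and Smith [3] allowed a horizon with increasing failure rate, mainly for exponential lives in unlimited supply.
- For a finite stock and a constant horizon, the problem is known as stochastic min-knapsack. Deshpande, Hellerstein and Kletenik [4] approximated it within a constant factor.
- For unlimited supplies and a constant horizon, Jiang and Zhao [9] gave a fully polynomial approximation scheme. They asked for a polynomial or fully polynomial scheme for a finite stock.
- For constant lives and a random horizon, reversing time gives single-machine scheduling with a weighted sum of a nondecreasing function of the completion times. Megow and Verschae [13] gave an approximation scheme for that problem.

Here the supply is limited and both the lives and the horizon are random. We know of no published approximation guarantee in this generality.

Section 1 states the structure theorem, and Sections 2 and 3 prove it. Section 4 derives the results for the original problem. Section 5 rules out a fully polynomial scheme, unless NP = RP.

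## 1. The Penalty Model

Call a function on the real line *monotone* if it is nonincreasing with values in $[0,1]$. Let $h$ be monotone and right-continuous, and think of $h(s)$ as the probability that the system is running at time $s$. Suppose that instead of making a replacement we may quit, paying 1 if the system is running. The stock need no longer last. The least expected cost from time $s$ satisfies

$$v(S,s)=\min\Big\{h(s),\ \min_{i\in S}\big[C_ih(s)+Ev(S\setminus\{i\},s+X_i)\big]\Big\}.\tag{1}$$

Ties are resolved by quitting. Spares of price at least 1 are never used, and we discard them. The function $v(S,\cdot)$ is monotone, and enlarging $S$ does not increase it. Paying in advance cannot be cheaper, so

$$v(S,s)\le C(A)h(s)+Ev(S\setminus A,s+X(A)),\qquad A\subseteq S.\tag{2}$$

A *pack* is a set $P\subseteq S$ treated as one spare of price $C(P)$ and life $X(P)$. A *kit* is a family $\mathcal P$ of disjoint packs. A kit is itself a stock, and $v(\mathcal P,\cdot)\ge v(S,\cdot)$.

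**Theorem 1:** For every $\epsilon>0$ there is a number $L(\epsilon)$ such that every stock $S$ and every $h$ admit a kit $\mathcal P$ of at most $L(\epsilon)$ packs with

$$v(\mathcal P,s)\le v(S,s)+\epsilon\quad\text{for all }s.$$

Suppose the lives are finitely supported and $h$ is a step function, with rational data of total length $\ell$. Then $\mathcal P$ can be found in time $f(\epsilon)\ell^{O(1)}$ for a computable function $f$.

Throughout, $1/\epsilon\ge2$ is an integer and $O(\cdot)$ hides absolute constants only. It suffices to obtain an error $O(\epsilon)$. The *distance* between two laws is the supremum distance between their distribution functions. It is subadditive under convolution. It also bounds the difference between the expectations of any monotone function, since such a function is an average of indicators of half-lines.

**Proposition 1:**

(a) $Ev(S\setminus A,s+X(A))\le v(S,s)$ for $A\subseteq S$.

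(b) Suppose the life laws are changed by distances with sum $\delta$. Then $v$ changes by at most $\delta$. The policy that is optimal for the changed laws, used under the original laws, costs at most $v+2\delta$.

(c) Let $\mu$ be a finitely supported measure of mass $|\mu|$, and let $\theta>0$. There is a subset $\Gamma$ of its support, of size at most $1+|\mu|/\theta$, such that rounding down to $\Gamma$ changes the distribution function of every measure $\nu\le\mu$ by at most $\theta$.

(d) At the expense of changing $v$ by at most $2\epsilon$ for every stock, we may assume that

$$h\text{ is a step function with at most }\epsilon^{-2}\text{ discontinuities and values in }\{0\}\cup[\epsilon,1].\tag{3}$$

*Proof:* (a) After seeing the lives in $A$, imitate the optimal policy for $(S,s)$, using the recorded life whenever it asks for a member of $A$. The true clock is never behind the imitated clock, so no payment increases.

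(b) Let $\hat v$ be the changed value function. Since $\hat v$ is monotone, induction on $|S|$ shows that its optimal policy costs at most $\hat v+\delta$ under the original laws. Thus $v\le\hat v+\delta$, and symmetrically $\hat v\le v+\delta$.

(c) Start with the least atom. Repeatedly add the first atom at which the mass accumulated since the last chosen atom exceeds $\theta$.

(d) Where $h>\epsilon$, let $h_0$ be the largest multiple of $\epsilon^2$ strictly below $h$. Elsewhere let $h_0=0$. Then $h_0\le h$. The optimal policy for $h_0$ buys only where $h_0>0$, and there $h\le(1+\epsilon)h_0$. Quitting where $h_0=0$ costs at most $\epsilon$. Q.E.D.

By (c), the life of a pack with finitely supported members can be approximated within distance $\theta$ by a law with $O(1/\theta)$ atoms, in time polynomial in $\ell$ and $1/\theta$. Add the members one at a time, round after each addition with tolerance $\theta/(2|P|)$, and round once more with tolerance $\theta/2$.

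By (b) and (d), in proving Theorem 1 we may assume finite supports and (3). Call the sum of the prices of the spares a policy installs, without the factors $h$, its *list price*. Under (3), an optimal policy has expected list price at most $1/\epsilon$.

Below, "bounded" means bounded by a computable function of $\epsilon$ and of the parameters $\kappa$ and $K$ where they occur. "Efficiently" means in time equal to a bounded factor times $\ell^{O(1)}$.

## 2. Reduction to Rare Jumps

A stock is *$\kappa$-sparse* if each life has the form $X_i=a_i+Y_i$, where $a_i\ge0$ is a constant and $P\{Y_i\ne0\}\le\kappa C_i$. We call $a_i$ the *base life* and $Y_i$ the *jump*. Jumps may be negative, but lives are always nonnegative.

**Proposition 2:** Let $\kappa=\epsilon^{-13}$. One can efficiently find a set $R\subseteq S$ and new finitely supported lives $X_i'$ on $S'=S\setminus R$, with value function $v'$, such that:

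(i) The new stock is $\kappa$-sparse, and its spares with nonzero base life have total price at most $\epsilon^{-2}$.

(ii) If a kit $\mathcal P$ from $S'$ satisfies $v'(\mathcal P,\cdot)\le v'(S',\cdot)+\beta$, then $v(\mathcal P\cup\{R\},\cdot)\le v(S,\cdot)+\beta+O(\epsilon)$.

*Proof:* We alter the lives only on time scales much smaller than a shift $\Delta$, and then show that such a shift is harmless.

*Choice of scales.* For $x>0$ let

$$H_x=\{i:E\min(X_i/x,1)>\kappa C_i\}.$$

These sets shrink as $x$ increases. They are empty for large $x$ and equal to a fixed set $H_0$ for small $x$. Their members have prices below $1/\kappa$. If $C(H_0)\le\epsilon^{-2}$, put $r=0$. Otherwise choose an integer power $r$ of 2 with $C(H_r)\le\epsilon^{-2}<C(H_{r/2})$. Put $H=H_r$.

Let $m_i$ be an atom of $X_i$ that is a median, and define

$$R_x=\{i\in H:E\min((X_i-m_i)^2/x^2,1)>\kappa C_i\},$$

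with $R_0$ its value for small $x$. If $C(R_0)\le\epsilon$, put $\sigma=0$ and $R=R_0$. Otherwise choose a power $\sigma$ of 2 with $C(R_\sigma)\le\epsilon<C(R_{\sigma/2})$, and then choose $R$ with

$$R_\sigma\subseteq R\subseteq R_{\sigma/2},\qquad \epsilon<C(R)\le2\epsilon .$$

Only polynomially many powers need be examined. Put $\Delta=\max(\epsilon^{-8}r,\epsilon^{-5}\sigma)$.

*The new lives.* Let $\varphi$ be a smooth function and $\|\cdot\|$ the supremum norm. For $i\notin H$ take $a_i=0$. Replace each outcome $x\in(0,r]$ by $r$ with probability $x/r$, and by 0 otherwise. Then $P\{X_i'\neq0\}\le\kappa C_i$. The replacement has mean $x$ and variance at most $rx$, so Taylor's theorem gives

$$|E\varphi(X_i)-E\varphi(X_i')|\le\|\varphi''\|r^2\kappa C_i.\tag{4}$$

Now let $i\in H\setminus R$. If $\sigma=0$, keep $X_i$ and take $a_i=m_i$. Otherwise let $\bar x$ and $\nu$ be the mean and variance of $X_i$ conditional on the event $F=\{|X_i-m_i|\le\sigma\}$. On $F$, replace $X_i$ by a variable with mean $\bar x$ and the two values

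$$a_i=\bar x-\nu/(2\sigma)\quad\text{and}\quad\bar x+2\sigma .$$

Its variance is $\nu$, and the upper value has probability at most $\nu/\sigma^2$. Since $0\le X_i\le\bar x+2\sigma$ on $F$, we have $\nu\le2\sigma\bar x$, and so $a_i\ge0$. Because $i\notin R_\sigma$,

$$P\{X_i'\ne a_i\}\le P(F^c)+P(F)\nu/\sigma^2\le\kappa C_i .$$

On $F$ both variables lie within $2\sigma$ of $\bar x$ and have the same first two moments. Hence

$$|E\varphi(X_i)-E\varphi(X_i')|\le\|\varphi'''\|\sigma^3\kappa C_i.\tag{5}$$

This construction satisfies (i).

*Comparison of values.* We claim that every kit $\mathcal Q$ from $S'$ satisfies

$$v(\mathcal Q,s+\Delta)\le v'(\mathcal Q,s)+O(\epsilon),\qquad v'(\mathcal Q,s+\Delta)\le v(\mathcal Q,s)+O(\epsilon).\tag{6}$$

If $\Delta=0$, no life has changed. Otherwise fix a smooth probability density $\psi$ supported in $[0,1]$, and put

$$\bar v(\mathcal Q,s)=\int v(\mathcal Q,s+\Delta u)\psi(u)\,du .$$

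The second and third derivatives of $\bar v$ are $O(\Delta^{-2})$ and $O(\Delta^{-3})$. For its translates, the right sides of (4) and (5) are therefore $O(\epsilon^2)C_i$. Average (1) against $\psi$ and replace the lives in a pack $P\in\mathcal Q$ one at a time. This gives $\bar v(\mathcal Q,s)\le h(s)$ and

$$\bar v(\mathcal Q,s)\le C(P)\big(h(s)+O(\epsilon^2)\big)+E\bar v(\mathcal Q\setminus\{P\},s+X'(P)).$$

The optimal policy for $v'$ buys only where $h\ge\epsilon$. Induction on $|\mathcal Q|$ now gives $\bar v\le(1+O(\epsilon))v'$, with the same constant at every step. Since $v(\mathcal Q,s+\Delta)\le\bar v(\mathcal Q,s)$, the first inequality in (6) follows. The second is symmetric.

*The shift is harmless.* We next show that

$$Ev(S',s+X(R)-2\Delta)\le v(S,s)+O(\epsilon).\tag{7}$$

For $\Delta=0$ this is Proposition 1(a).

Suppose $\Delta=\epsilon^{-5}\sigma>0$. Esseen's inequality [6] states that a sum of independent variables $X_i$ falls in any given interval of length $x$ with probability

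$$O\Big(\Big[\sum_iE\min\big((X_i-X_i^*)^2/x^2,1\big)\Big]^{-1/2}\Big),$$

where $X_i^*$ is an independent copy of $X_i$. Also $P\{|X_i-X_i^*|\ge y\}\ge\frac12P\{|X_i-m_i|\ge y\}$. For $X(R)$ and $x=\sigma/2$, the bound is thus $O((\kappa\epsilon)^{-1/2})=O(\epsilon^6)$. An interval of length $2\Delta$ has probability $O(\epsilon)$, so shifting $X(R)$ by $2\Delta$ changes its law by distance $O(\epsilon)$. Now (7) follows from Proposition 1(a).

Suppose instead that $\Delta=\epsilon^{-8}r>0$. By Proposition 1(a) it suffices to prove $v(S,s-2\Delta)\le v(S,s)+O(\epsilon)$. The set $H_{r/2}$ contains at least $\epsilon^{-3}/4$ disjoint groups, each of price between $\epsilon$ and $2\epsilon$. For one such group $J$, the optimal policy for $(S,s)$ uses members of $J$ of expected total price at most $4\epsilon^2$. Make that policy quit rather than let this total exceed $\epsilon/2$. By Markov's inequality, its cost rises by at most $8\epsilon$.

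Starting at $s-2\Delta$, install all of $J$ and then imitate the modified policy. Let $J'$ consist of the members of $J$ that it never asks for, so $C(J')\ge\epsilon/2$. Given the imitated run, the lives in $J'$ are independent with their original laws. The sum of $\min(2X_i/r,1)$ over $J'$ has mean at least $\kappa\epsilon/2$ and variance at most its mean. By Chebyshev's inequality,

$$X(J')\ge\kappa\epsilon r/8\ge2\Delta$$

except with conditional probability at most $8/(\kappa\epsilon)$. When this inequality holds, the true clock is never behind the imitated clock. When it fails, we pay at most the list price plus 1, which contributes $O(\epsilon)$ in expectation. Since $C(J)\le2\epsilon$, (7) is proved.

*Conclusion.* Buy $R$ first, and apply (6), the hypothesis of (ii), and (6) again:

$$v(\mathcal P\cup\{R\},s)\le2\epsilon+Ev(\mathcal P,s+X(R))\le Ev(S',s+X(R)-2\Delta)+\beta+O(\epsilon).$$

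Now (ii) follows from (7). Q.E.D.

*Remark:* The proof of (6) combines Lindeberg's replacement method with Krylov's device of smoothing an optimality equation [10].

## 3. Stocks with Rare Jumps

Let $S$ be $\kappa$-sparse, where $\kappa$ is now any positive integer. Put

$$\gamma=\epsilon^3/\kappa^2,\qquad\theta=\gamma^2,\qquad d=1+2/(\epsilon^2\gamma).$$

Let $\eta$ be a sufficiently large absolute multiple of $\kappa^2\gamma^2$. Then $d\eta=O(\epsilon)$.

A *lot* is a single spare, or a possibly empty set of price at most $\gamma$. Let $\mu_i$ be the law of $Y_i$ with its atom at zero removed. Write $\mu_B$, $a(B)$ and $Y(B)$ for sums over $B$. If $B$ is a single spare or $C(B)\le3\gamma$, let $\tilde Y_B$ have the law $\mu_B$, completed to a probability law by an atom at zero.

With $p=|\mu_B|$, the laws of $Y(B)$ and $\tilde Y_B$ both dominate $(1-p)\mu_B$ plus an atom of mass $1-p$ at zero. Hence

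$$Y(B)\text{ and }\tilde Y_B\text{ differ in total variation by at most }9\kappa^2\gamma^2,\tag{8}$$

the two laws being equal for a single spare. Define monotone functions by $w_0(S,s)=h(s)$ and

$$w_{j+1}(S,s)=\min_{\text{lots }B\subseteq S}\big\{C(B)h(s)+Ew_j(S\setminus B,s+a(B)+\tilde Y_B)\big\}.$$

**Proposition 3:** $|w_d(S,s)-v(S,s)|=O(\epsilon)$.

*Proof:* By (8), using $Y(B)$ in place of $\tilde Y_B$ changes $w_d$ by $O(\epsilon)$. The result is the least cost of a policy that buys at most $d$ lots, and it is at least $v$ by (2). It remains to find such a policy of cost $v+O(\epsilon)$.

In the current state, list the spares that the optimal policy would install if no jump occurred. If their total price is below $\gamma$, buy them as one lot and quit. The optimal policy installs the same spares and quits with probability at least $1-\kappa\gamma$, so this loses $O(\kappa\gamma)$.

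Otherwise let the *batch* $B$ be the shortest initial segment of the list with price at least $\gamma$. Install all its members one at a time, and repeat from the new state.

Let $c$ be the expected payment for this batch. With probability at least $1-\kappa\gamma\ge1/2$, no member before the last one jumps. The optimal policy then installs all of $B$ as well, at times when $h\ge\epsilon$. Hence $c\ge\epsilon C(B)/2$. After an earlier jump, the rest of the batch costs at most $C(B)$, and by Proposition 1(a) installing it does not increase the expected value of $v$. Therefore

$$c+Ev(\text{next state})\le v(\text{current state})+\kappa\gamma C(B)\le v(\text{current state})+\epsilon c .$$

Quit after $1/(\epsilon^2\gamma)$ batches at the latest. Summing over batches,

$$(1-\epsilon)E[\text{payments for batches}]+Ev(\text{state after the batches})\le v(S,s)\le1 .$$

The expected payments are at most 2, so the expected number of batches is at most $4/(\epsilon\gamma)$. The limit is reached with probability at most $4\epsilon$, and the policy costs $v+O(\epsilon)$.

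Finally, buy each batch as two lots: all members but the last, and then the last. Paying for the first lot in advance adds at most $\gamma$ times the decrease of $h$ during the batch. These additions total at most $\gamma$. Q.E.D.

**Proposition 4:** Let $H\subseteq S$ have price at most $K$. One can efficiently partition $H$ into a bounded number of packs so that the kit $\mathcal P$ formed by these packs and the single spares outside $H$ satisfies $v(\mathcal P,\cdot)\le v(S,\cdot)+O(\epsilon)$.

*Proof:* Apply Proposition 1(c) to $\mu_H$, whose mass is at most $\kappa K$. This gives a grid $\Gamma$ of bounded size and rounded measures $\hat\mu_i$. The vectors $\hat\mu_i/C_i$ lie in $[0,\kappa]^\Gamma$. Divide this cube into a bounded number $M$ of cells of $\ell_1$-diameter at most $\theta$, and put $\rho=\theta/(\kappa M)$.

Each member of $H$ with price above $\rho$ is a pack by itself. The other members are divided into *types* according to their cells. Sort each type by decreasing $a_i/C_i$. Cut it into consecutive packs with prices in $[\rho,2\rho)$, except that the last may be cheaper. There are at most $K/\rho+M$ packs in $H$.

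For $A\subseteq S$, form $\bar A$ by replacing $A\cap\tau$, for each type $\tau$, with the shortest initial run of packs of $\tau$ whose price is at least $C(A\cap\tau)$. Then $\bar A$ increases with $A$, and

$$0\le C(\bar A\cap\tau)-C(A\cap\tau)\le2\rho,\qquad a(\bar A)\ge a(A).\tag{9}$$

The last inequality follows from the sorting and from $a_i\ge0$.

We prove by induction on $j$ that, for all $A$ and $s$,

$$v(\mathcal P\setminus\bar A,s+a(\bar A))\le w_j(S\setminus A,s+a(A))+j\eta,\tag{10}$$

where $\mathcal P\setminus\bar A$ consists of the packs outside $\bar A$. For $j=0$ this follows from (9). For $j>0$, let $B$ be the minimizing lot on the right. On the left, buy the union of packs $B'=\overline{A\cup B}\setminus\bar A$.

The sets $B$ and $B'$ agree outside the types, and within each type their prices differ by at most $2\rho$. Thus $C(B')\le C(B)+2\theta$, and either $B'=B$ or $C(B')\le3\gamma$. The rounded jump measures of their parts within the types differ in $\ell_1$ by at most

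$$\theta\big(C(B)+C(B')\big)+2\rho M\kappa=O(\theta).$$

By Proposition 1(c) and (8), the distance between $Y(B')$ and $\tilde Y_B$ is $O(\kappa^2\gamma^2)$. By (9), the payment for $B'$ exceeds that for $B$ by at most $2\theta$. Apply (2), replace $Y(B')$ by $\tilde Y_B$ in the monotone continuation value, and use the induction hypothesis for $A\cup B$. This proves (10).

Take $A=\emptyset$ and $j=d$, and apply Proposition 3. Q.E.D.

It remains to extract a part of bounded price from a stock whose total price may be arbitrarily large.

**Proposition 5:** If all base lives are zero, one can efficiently find $U\subseteq S$ of bounded price with $v(U,\cdot)\le v(S,\cdot)+O(\epsilon)$.

*Proof:* We construct sets $\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_d=U$ of bounded price such that

$$v(U_j\setminus A,s)\le w_j(S\setminus A,s)+j\eta\quad\text{for all }s\text{ and all }A\subseteq S\text{ with }C(A)\le d-j.\tag{11}$$

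The case $j=0$ is immediate, and the case $j=d$ gives the result by Proposition 3. Suppose $U_j$ has been constructed.

*Possible continuation values.* We first find a bounded family $\mathcal F$ of monotone step functions, each with boundedly many steps, such that every $v(Q,\cdot)$ with $Q\subseteq U_j$ is uniformly within $\theta$ of a member of $\mathcal F$.

Condition (3) remains true when $\epsilon$ is decreased. Proposition 3 with a smaller $\epsilon$ therefore approximates every $v(Q,\cdot)$ within $\theta/3$ by a recursion of bounded depth $d'$. Round the jumps to the grid $\Gamma$ that Proposition 1(c) gives for $\mu_{U_j}$ with tolerance $\theta/(3d')$. This changes the result of the recursion by at most $\theta/3$. The result now has discontinuities only at points $x-y$, where $x$ is a discontinuity of $h$ and $y$ is a sum of at most $d'$ points of $\Gamma$. There are boundedly many such points, and they do not depend on $Q$. Let $\mathcal F$ consist of all right-continuous monotone step functions with discontinuities among these points and values that are multiples of $\theta/3$.

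*Selection.* For $\phi\in\mathcal F$ define the *gain*

$$g_i(s)=\phi(s)-E\phi(s+X_i),\qquad 0\le g_i(s)\le\kappa C_i .$$

On a maximal interval $I$ where $\phi$ is constant, $g_i$ is nondecreasing. For a fixed level $\lambda$, the sets

$$I_i=\{s\in I:g_i(s)\ge\lambda C_i\}$$

are therefore totally ordered by inclusion.

Divide the spares outside $U_j$ into classes. Those of price at most $\gamma$ form one class, and the others are classified by $\lceil C_i/\theta\rceil$. For each $\phi$, each $I$, each class and each multiple $\lambda\in[0,\kappa]$ of $\theta$, select spares of the class in decreasing order of $I_i$. Stop when their total price reaches $d+1$ or the class is exhausted. Let $U_{j+1}$ consist of $U_j$ and all selected spares. Its price is bounded.

*Exchange.* Let $C(A)\le d-j-1$, and let $B$ be the minimizing lot for $w_{j+1}(S\setminus A,s)$. Then $C(A\cup B)\le d-j$. Choose $\phi\in\mathcal F$ within $\theta$ of $v(U_j\setminus(A\cup B),\cdot)$, and let $I$ be its interval containing $s$. For every set $D$ for which $\tilde Y_D$ is defined,

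$$C(D)h(s)+E\phi(s+\tilde Y_D)=\phi(s)-\sum_{i\in D}\big[g_i(s)-C_ih(s)\big].\tag{12}$$

Call the sum on the right the *benefit* of $D$.

Let $B_0=B\setminus U_{j+1}$. We find $D\subseteq U_{j+1}\setminus(U_j\cup A\cup B)$ whose benefit is at least that of $B_0$ minus $(\kappa+1)\theta$. If $B_0$ is empty, take $D=\emptyset$. Otherwise let $i\in B_0$ maximize $g_i(s)/C_i$, and round this ratio down to a multiple $\lambda$ of $\theta$. The benefit of $B_0$ is at most $(\lambda+\theta-h(s))C(B_0)$. If $\lambda\le h(s)$, again take $D=\emptyset$.

Suppose $\lambda>h(s)$. Since $i$ was not selected, its class contains selected spares of total price at least $d+1$, each with gain at $s$ at least $\lambda$ times its price. Those outside $A\cup B$ have total price at least 1.

- If $C_i\le\gamma$, choose $D$ among them with $C(B_0)\le C(D)\le C(B_0)+\gamma$.
- If $C_i>\gamma$, then $B=\{i\}$. Let $D$ be any one of them, so that $C(D)\ge C_i-\theta$.

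In both cases the benefit of $D$ is at least $(\lambda-h(s))(C(B_0)-\theta)$, as required.

The set $B'=(B\setminus B_0)\cup D$ lies in $U_{j+1}\setminus A$, and it is a single spare or has price at most $2\gamma$. Buying it leaves all of $U_j\setminus(A\cup B)$ available. By (2), (8) and (12),

$$\begin{aligned}v(U_{j+1}\setminus A,s)&\le C(B')h(s)+E\phi(s+\tilde Y_{B'})+O(\kappa^2\gamma^2)\\&\le C(B)h(s)+E\phi(s+\tilde Y_B)+O(\kappa^2\gamma^2).\end{aligned}$$

By (11), $\phi\le w_j(S\setminus(A\cup B),\cdot)+j\eta+\theta$. This proves (11) for $j+1$. Q.E.D.

*Proof of Theorem 1:* Apply Proposition 2 and work with the new lives. By Proposition 4, partition the spares with nonzero base life into at most $L_1$ packs, where $L_1\ge1$ is bounded.

Raise the price of each of these packs by $\epsilon/L_1$, and replace its life by a computed approximation within distance $\epsilon/L_1$. The value of every substock changes by at most $2\epsilon$. Regard the whole life of each pack as its jump. The resulting stock is $\max(\kappa,L_1/\epsilon)$-sparse and all its base lives are zero. Proposition 5 selects a part of it with bounded price.

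Undo the two changes and open the selected packs. This gives $U\subseteq S'$ of bounded price with $v'(U,\cdot)\le v'(S',\cdot)+O(\epsilon)$. Apply Proposition 4 to the stock $U$ with $H=U$. We obtain a kit $\mathcal P$ of bounded size with $v'(\mathcal P,\cdot)\le v'(S',\cdot)+O(\epsilon)$. By Proposition 2(ii), $\mathcal P\cup\{R\}$ is the required kit. Every step is efficient. Q.E.D.

*Remark:* Grouping an adaptive policy into blocks, and describing blocks by rounded distributions, are ideas of Bhalgat, Goel and Khanna [1], Li and Yuan [12], and Fu, Li and Xu [7]. Their approximation schemes for the stochastic knapsack problem relax the capacity, whereas the horizon here is unchanged. Keeping enough candidates to survive earlier choices, as in Proposition 5, follows the idea of representative families [14].

## 4. Removing the Penalty

We return to the problem of Section 0. A rare but expensive continuation may account for most of OPT, so one penalty is not enough. We use a rapidly increasing sequence of them.

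**Algorithm 1:** Fix $b$ with $0<b\le\mathrm{OPT}$. Put $q=1/\epsilon$ and $\delta=2^{-q-1}$. Draw $u$ uniformly from $\{0,\dots,q-1\}$, and set $b_k=2^{u+(k-2)q}b$ for $k\ge0$.

While the system is running, carry out phases $k=1,2,\dots$. If phase $k$ begins at time $s_k$, form the penalty model on the unused spares with

$$\text{prices }C_i/(2b_k),\qquad h(s)=\min\{1,G(s)/G(s_k)\}.$$

Follow a policy whose cost in this model is within $\delta$ of optimal. When it quits, begin the next phase; no penalty is actually paid. After the first phase with $b_k\ge C(S)$, use the remaining spares in any fixed sequence.

A *decision* is the choice of a set of spares that are then installed in a fixed sequence, for as long as the system runs.

**Theorem 2:** Consider a finite stock with independent lives and horizon, and $X(S)\ge T$ almost surely. Let $\epsilon>0$.

(a) For arbitrary distributions, there is a randomized policy of expected cost at most $(1+\epsilon)\mathrm{OPT}$ whose expected number of decisions is bounded by a function of $\epsilon$ alone.

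(b) Suppose the lives and the horizon have finite supports, listed explicitly, with rational data of total length $\ell$. Then a randomized policy of expected cost at most $(1+\epsilon)\mathrm{OPT}$ can be carried out in total computing time $f(\epsilon)\ell^{O(1)}$, where $f$ is computable.

*Proof:* We show that Algorithm 1 costs at most $(1+6\epsilon)\mathrm{OPT}$, which suffices after rescaling $\epsilon$. Fix $u$. Let $A_k$ be the event that the system is still running after $k-1$ phases, and let $c_k$ be the payment in phase $k$. Let $Z$ be the total payment of an optimal policy $\pi^*$ on the same lives and horizon.

The following policy is available in phase $k$. Imitate $\pi^*$ from its beginning, using recorded lives for spares already consumed. Quit just before the total price of the imitated sequence would exceed $b_k$.

The true clock is never behind the imitated one. So whenever this policy pays for a spare, $\pi^*$ pays for it too, and the payments total at most $\min(Z,b_k)$. If the policy quits while the system is running, then $\pi^*$ also needs its next spare, and $Z>b_k$.

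Conditional on $A_k$ and the past, the algorithm minimizes $E[c_k+2b_k1_{A_{k+1}}]$ to within $2b_k\delta=b_{k-1}$. Consequently

$$\begin{aligned}Ec_k+2b_kP(A_{k+1})&\le b_{k-1}P(A_k)+E[1_{A_k}\min(Z,b_k)]+2b_kP\{Z>b_k\}\\&\le2b_{k-1}P(A_k)+E[\min(Z,b_k)-\min(Z,b_{k-1})]+2b_kP\{Z>b_k\}.\end{aligned}$$

Summing over the first $N$ phases gives

$$\sum_{k\le N}Ec_k+2b_NP(A_{N+1})\le2b_0+EZ+2\sum_{k\ge1}b_kP\{Z>b_k\}.\tag{13}$$

When $N$ is the last phase, the second term on the left covers the cost of the remaining spares. On the right, $b_0\le\epsilon\,\mathrm{OPT}$. As $u$ and $k$ vary, the numbers $b_k/b$ are distinct powers of 2. The average over $u$ of $\sum_kb_k1\{Z>b_k\}$ is therefore at most $2Z/q$. Thus the right side of (13) averages at most $(1+6\epsilon)\mathrm{OPT}$. The same inequality shows that

$$P\{\text{phase }k+1\text{ is begun}\}\le2^{1-(k-2)q}\,\mathrm{OPT}/b.\tag{14}$$

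For (a), take $b=\mathrm{OPT}$. In each phase use the best kit of at most $L(\delta)$ packs, which is accurate enough by Theorem 1. By (14), the expected number of phases is $O(1)$.

For (b), take $b=\min_iC_i$, so that there are polynomially many phases. In each phase compute a kit by Theorem 1 with error $\delta/2$. Approximate the lives of its packs by laws with boundedly many atoms, at total distance at most $\delta/4$. Equation (1) for this kit can then be solved at any given time with boundedly many arithmetic operations and evaluations of $h$. By Proposition 1(b), the resulting policy is within $\delta$ of optimal. Q.E.D.

*Remark:* Randomly shifted geometric phases were used by Sitters [15] for minimum latency problems. Ene, Nagarajan and Saket [5] compare each phase of a stochastic covering algorithm with the optimal policy conditioned on the observations.

The method also covers the categories of [2], whose supplies may be too large to list.

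**Theorem 3:** Suppose there are $n$ categories, with rational prices $C_i$ and independent exponential lives of rational rates $\lambda_i$. Each supply is either infinite or given in binary, and at least one is infinite. Let the independent horizon have a listed finite rational distribution. Then the conclusion of Theorem 2(b) holds, with expected computing time $f(\epsilon)\ell^{O(1)}$. Here a run of spares from one category is specified by its length, and the clock is read by comparison with rational numbers.

*Proof:* Consider one phase, with prices scaled as in Algorithm 1, and let $1/\alpha$ be a large integer. Take a policy within $\alpha$ of optimal and make it quit once $h<\alpha$. Its expected list price is then at most $2/\alpha$. Make it quit also before its list price exceeds $\alpha^{-2}$. The total loss is $O(\alpha)$.

Put the spares of category $i$ into boxes of $n_i=\lceil\alpha/(nC_i)\rceil$, the last box possibly smaller. Only the first $n\alpha^{-3}$ boxes of each category can be needed. Imitate the policy, buying and running a whole box when its first member is requested. The true clock is never behind. If $n_i=1$, nothing is lost. Otherwise the first box costs at most $2\alpha/n$, and each later box costs no more than the imitated payments for the preceding box. Boxing therefore loses at most $2\alpha$.

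We now have polynomially many boxes with gamma lives. Each such law can be approximated within any distance $\zeta$ by a finitely supported law, in time polynomial in its description and $1/\zeta$. If the box has $O(\zeta^{-2})$ members, add discretized exponentials as in Section 1. Otherwise, by the Berry–Esseen theorem, discretize the normal law with the same mean and variance, moving negative values to zero.

Take $\zeta$ to be $\alpha$ divided by the number of boxes, and take $\alpha$ to be a small enough multiple of $\delta$. The procedure in the proof of Theorem 2(b), together with Proposition 1(b), then gives a policy within $\delta$ of optimal for the phase.

Continue the phases until the system stops. Label the spares of each category in order of use. Then (13) holds for every $N$, and monotone convergence gives the cost bound. Phase $k$ takes time $f(\epsilon)(\ell+k)^{O(1)}$. For an unlimited category $i$ we have $\mathrm{OPT}\le C_i(1+\lambda_iET)$, so $\log(\mathrm{OPT}/b)$ is polynomial in $\ell$. The bound on expected time follows from (14). Q.E.D.

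*Remark:* The bounds obtained for $L$ and $f$ are iterated exponentials, so the construction is not practical as it stands. We have not treated the rebate model of [2] for general lives.

## 5. A Lower Bound for the Fixed Horizon

With constant lives and a random horizon, the scheduling problem mentioned in Section 0 is strongly NP-hard [8]. Limited supply already causes this difficulty when the horizon is constant, in contrast with the fully polynomial scheme of [9] for unlimited supply.

**Theorem 4:** Computing OPT is strongly NP-hard even when $T$ is constant and each life has at most two values. Unless NP = RP, the function $f$ in Theorem 2(b) cannot be a polynomial, even for these instances.

*Proof:* In the total weighted tardiness problem, job $j$ has a positive integer length $a_j$, a positive integer weight $w_j$ and an integer due date $d_j\ge0$. One seeks a sequence minimizing $\sum_jw_j(F_j-d_j)^+$, where $F_j$ is the completion time of job $j$. This is NP-hard even when all the integers are polynomially bounded [11].

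Put $t=\sum_ja_j$ and $W=\sum_jw_j$. We may assume $d_j\le t$. The problem is then to maximize the integer

$$\Phi=\sum_jw_j\big(t-\max(F_j,d_j)\big).$$

Let $\Phi^*\le Wt$ be its maximum.

Take $T=t$ and $p=1/(8W^2t)$. For job $j$, create a spare of price $a_j$. With probability $pw_j$ it is *long* and has life $a_j+t-d_j$; otherwise its life is $a_j$. Add $t$ fillers, each of price 1 and life 1. Call $t$ minus the total payment the *saving*.

Consider a deterministic policy. Run it with no spare long, list the jobs it uses, and append the unused jobs. This gives a sequence, with completion times $F_j$ and value $\Phi$.

If no spare is long, the saving is at most 0. If only $j$ is long and the policy reaches it, the payment is at least $F_j$. It is also at least $d_j$, because the lives must total at least $t$. If the policy does not reach $j$, the saving is again at most 0. Two or more spares are long with probability at most $p^2W^2$. Hence

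$$E[\text{saving}]\le p\Phi+p^2W^2t=p\Phi+p/8 .\tag{15}$$

Conversely, follow an optimal sequence until a life exceeds its spare's price, and then use fillers. The saving is never negative. It equals $t-\max(F_j,d_j)$ when only $j$ is long, an event of probability at least $pw_j(1-pW)$. The expected saving is therefore at least $p\Phi^*-p/8$.

It follows that $|t-\mathrm{OPT}-p\Phi^*|\le p/8$. So OPT determines $\Phi^*$, and all numerators and denominators in the instance are polynomially bounded. This proves the first assertion.

Finally take $\epsilon=p/(4t)$. Since $\mathrm{OPT}\le t$, a policy within a factor $1+\epsilon$ of optimal has expected saving at least $p\Phi^*-3p/8$. Apply (15) conditionally on the policy's random choices. The sequence extracted from it satisfies $E\Phi\ge\Phi^*-1/2$, and so it is optimal with probability at least $1/2$. If $f$ were a polynomial, this would imply NP = RP. Q.E.D.

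## REFERENCES

[1] BHALGAT, A., A. GOEL and S. KHANNA, "Improved Approximation Results for Stochastic Knapsack Problems", Proc. ACM-SIAM Symp. Discrete Algorithms, 2011.

[2] DERMAN, C., G. J. LIEBERMAN and S. M. ROSS, "A Renewal Decision Problem", Report ORC 76-28, Univ. of California, Berkeley, 1976; Management Sci., 1978, 554–561.

[3] DERMAN, C. and D. R. SMITH, "Renewal Decision Problem-Random Horizon", Math. Oper. Res. 4(3), 1979.

[4] DESHPANDE, A., L. HELLERSTEIN and D. KLETENIK, "Approximation Algorithms for Stochastic Submodular Set Cover with Applications to Boolean Function Evaluation and Min-Knapsack", ACM Trans. Algorithms 12(3), 2016.

[5] ENE, A., V. NAGARAJAN and R. SAKET, "Approximation Algorithms for Stochastic k-TSP", arXiv:1610.01058, 2016.

[6] ESSEEN, C. G., "On the Concentration Function of a Sum of Independent Random Variables", Z. Wahrsch. Verw. Gebiete, 1968, 290–308.

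[7] FU, H., J. LI and P. XU, "A PTAS for a Class of Stochastic Dynamic Programs", Proc. ICALP, 2018.

[8] HÖHN, W. and T. JACOBS, "On the Performance of Smith's Rule in Single-Machine Scheduling with Nonlinear Cost", ACM Trans. Algorithms 11(4), 2015.

[9] JIANG, Z. and H. ZHAO, "An FPTAS for Stochastic Unbounded Min-Knapsack Problem", arXiv:1903.00547, 2019.

[10] KRYLOV, N. V., "On the Rate of Convergence of Finite-Difference Approximations for Bellman's Equations with Variable Coefficients", Probab. Theory Related Fields, 2000, 1–16.

[11] LENSTRA, J. K., A. H. G. RINNOOY KAN and P. BRUCKER, "Complexity of Machine Scheduling Problems", Ann. Discrete Math., 1977, 343–362.

[12] LI, J. and W. YUAN, "Stochastic Combinatorial Optimization via Poisson Approximation", Proc. ACM Symp. Theory of Computing, 2013, 971–980.

[13] MEGOW, N. and J. VERSCHAE, "Dual Techniques for Scheduling on a Machine with Varying Speed", SIAM J. Discrete Math. 32, 2018.

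[14] MONIEN, B., "How to Find Long Paths Efficiently", Ann. Discrete Math., 1985, 239–254.

[15] SITTERS, R., "Polynomial Time Approximation Schemes for the Traveling Repairman and Other Minimum Latency Problems", Proc. ACM-SIAM Symp. Discrete Algorithms, 2014.
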